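# Growing Decomposable Models in Polynomial Time with an Optimal Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractal tree algorithms of Pérez, Inza and Lozano learn a decomposable model through growing steps, each of which raises the clique size by one. A step is known to return a maximal decomposable graph, but no approximation guarantee is known for its likelihood. For every fixed clique size $k$, we give a deterministic polynomial time growing step whose gain in log likelihood is within a factor $n^{O(1/\log\log n)}$ of the best possible gain, where $n$ is the number of variables. Under the Exponential Time Hypothesis this factor is optimal up to the constant in the exponent, even among algorithms allowed to return cliques of polylogarithmic size.

We also treat any number of steps at once. The best $k$-order model containing an arbitrary decomposable graph can be approximated within $n^{\varepsilon}$ in polynomial time, and within the optimal factor in quasi-polynomial time.

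*Keywords:* Decomposable models, bounded clique size, maximum likelihood, approximation algorithms, hardness of approximation.

## 1. Introduction

A joint distribution over many variables cannot be estimated reliably as a single table. Decomposable models replace the table by the marginals on the cliques of a chordal graph. When the cliques have at most $k$ vertices, estimation and inference are efficient (Lauritzen, 1996), and the difficulty lies in choosing the graph. The maximum likelihood graph is easy to find for $k=2$ (Chow and Liu, 1968) and NP-hard to find for $k>2$ (Srebro, 2003).

A natural response is to keep a model that is already available and add edges to it. This work determines how well such an extension can be computed.

### 1.1. Related work

Pérez, Inza and Lozano (2016) formulate the growing step as their Problem 2. Their Theorem 23 shows that a fractal tree step produces a maximal decomposable graph of the next order, and their Corollary 12 states that the optimal step is NP-hard. Their algorithms are quadratic in $n$ and come without an approximation ratio. For example, take the path $1,\dots,5$, with independent uniform bits $X_1,\dots,X_4$ and $X_5=X_1+X_3 \bmod 2$. The parallel step gains nothing, while the optimal step gains one bit.

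Similar procedures appear in Kovács and Szántai (2010) and in Tatti and Heikinheimo (2008). The latter state an optimality property for one round. By Theorem 3 below, it cannot extend to the problem studied here unless P = NP.

Guarantees are known in two other situations. If no edge has to be kept, Karger and Srebro (2001) approximate the gain over the independent model within a factor depending only on $k$. If the graph to be kept has bounded branching, as a path does, the optimum is computable in polynomial time (Ding et al., 2018). We know of no published sublinear ratio for the growing step from an arbitrary tree.

Our algorithms borrow several ideas:

- the extraction of stars from a bounded tree-width structure, from the windmills of Karger and Srebro (2001);
- the replacement of a subgraph by a small equivalent one (Bodlaender et al., 2016);
- greedy allocation with rising prices (Dobzinski, Nisan and Schapira, 2010);
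- recursive greedy selection (Chekuri and Pál, 2005; see Rohwedder and Zenklusen, 2026, for polynomial time variants).

The closest lower bound is the $2^{\log^{1-\varepsilon}n}$ hardness of the maximum compatible tree problem for two trees (Guillemot et al., 2009). We use the product construction from that literature (Hein et al., 1996), the relation between compatibility and tree-width (Bryant and Lagergren, 2006), and parity data as in Srebro (2003).

### 1.2. Contributions

Let $k\ge3$ be fixed.

- We give a **polynomial time growing step** with ratio $n^{O(1/\log\log n)}$ (Theorem 1).
- We approximate the best extension of **any decomposable graph by any number of orders**, within $n^\varepsilon$ in polynomial time and $n^{O(1/\log\log n)}$ in quasi-polynomial time (Theorem 2).
- We prove a **matching lower bound**, which persists when the output may have polylogarithmic cliques (Theorem 3).

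The results are theoretical. The constants and the degrees of the polynomials depend on $k$ and are large, so our algorithms do not compete with fractal trees in speed.

Section 2 states the problems, Section 3 develops the decomposition, and Section 4 gives the algorithms. Section 5 states the lower bound and Section 6 concludes. The proofs are in the appendices.

## 2. Background

Throughout, $V=\{1,\dots,n\}$ indexes discrete variables, $n\ge k$, and the data set has $N$ samples. Logarithms are binary, and constants in $O(\cdot)$ may depend on $k$.

### 2.1. Decomposable graphs

A **decomposable graph** (DG) is a chordal graph. A **maximal $k$-order decomposable graph** (M$k$DG) is a $(k-1)$-tree. Its maximal cliques have size $k$, and its minimal separators are complete sets of size $k-1$.

We use the following standard facts. Tree-width less than $k$ is preserved by taking minors and by gluing graphs along complete sets. A graph of tree-width less than $k$ has no $K_{k,k}$ minor, and it has a vertex ordering in which every vertex has fewer than $k$ earlier neighbors. For fixed $k$, such a graph can be recognized and completed to an M$k$DG in polynomial time (Bodlaender, 1996).

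### 2.2. Decomposable models

For a DG $G$, the maximum likelihood model $p_G$ has the empirical marginal on every complete set of $G$. It has the largest entropy, denoted $H(G)$, among all distributions with these marginals. Its log likelihood is $-N\,H(G)$ (Lauritzen, 1996). The **gain** of a DG $G^+\supseteq G$ is $H(G)-H(G^+)$.

### 2.3. The learning problems

**Problem 1.** *Find an M$k$DG of maximum likelihood.*

**Problem 2 (Growing step).** *Given an M$(k-1)$DG $G$, find an M$k$DG containing $G$ with maximum gain.*

**Problem 3 (Extension).** *Given any DG $G$ with cliques of size at most $k$, find an M$k$DG containing $G$ with maximum gain.*

Problem 3 includes the other two. We write $\mathrm{OPT}$ for the maximum gain. An algorithm has **ratio** $\rho$ if its gain is always at least $\mathrm{OPT}/\rho$.

## 3. A divide-and-conquer strategy

We first write the gain as a sum of nonnegative weights. We then cut $G$ recursively into pieces that shrink by a factor $d$, where $2\le d\le n$ is an integer parameter. The aim is to lose only a constant factor per level.

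### 3.1. Links

A **link** is a tuple $e=(e_1,\dots,e_k)\in V^k$ with $e_1\ne e_2$. Put $S_e=\{e_3,\dots,e_k\}\setminus\{e_1,e_2\}$. The weight of $e$ is the empirical conditional mutual information
$$w(e)=\hat I(X_{e_1};X_{e_2}\mid X_{S_e}).$$
For a set $F$ of links, $w(F)$ is its total weight, and $G+F$ is obtained from $G$ by making the vertex set of each link complete. We call $F$ **feasible** if

- **(F1)** $G+F$ has tree-width less than $k$, and
- **(F2)** every nonempty $F'\subseteq F$ contains a link $e$ such that $S_e$ separates $e_1$ from $e_2$ in $G+(F'\setminus\{e\})$.

Subsets of feasible sets are feasible. By Proposition 4, it suffices to find a heavy feasible set.

### 3.2. Cells and tasks

The **port** $\partial A$ of a vertex set $A$ is the set of its neighbors in $G$ outside $A$. Proposition 6 constructs a rooted tree of **cells**, with root $V$. Each cell $A$ has $|\partial A|\le2k$ and a **core** $Y(A)\subseteq A$ of size $O(d)$. Its children are the components of $G[A\setminus Y(A)]$, and each has size at most $|A|/d$.

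A cell other than $V$ is **pendant** if its port is complete in $G$, and is a **bridge** otherwise. Non-root cells with the same port have the same parent, and a bridge shares its port with no other cell.

A **task** $\tau=(A_1,\dots,A_k;\Pi)$ consists of $k$ cells, possibly repeated, and a set $\Pi$ of ports of children of these cells. The $A_i$ and their ancestors are **open**. The **resources** of $\tau$ are the non-open cells with port in $\Pi$. Put
$$W=W_\tau=\bigcup_i\big(Y(A_i)\cup\partial A_i\big),\qquad \mu(\tau)=\prod_i|A_i|.$$
The set $W$ has size $O(d)$, lies in the cores of open cells, and contains every port in $\Pi$. Hence $|\Pi|=d^{O(1)}$. The resources are connected, pairwise disjoint, pairwise nonadjacent, and disjoint from $W$.

A link $e$ **belongs to** $\tau$ if each $e_i$ lies in $Y(A_i)$ or in a resource that is a child of $A_i$. It **touches** the resources that contain its vertices.

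Let $J\subseteq\{1,\dots,k\}$ be nonempty, and let $B$ be a resource that is a child of $A_i$ for all $i\in J$. Let $\Lambda\subseteq\Pi$ consist of ports of children of cells $A_i$ with $i\notin J$. The **subtask** $\sigma=\tau[B,J,\Lambda]$ replaces $A_i$ by $B$ for $i\in J$. Its ports are those in $\Lambda$ and those of the children of $B$. Its links are the links of $\tau$ that have exactly the coordinates $J$ in $B$ and whose other touched resources have ports in $\Lambda$. Note that $\mu(\sigma)\le\mu(\tau)/d$.

A **star** of $\tau$ is a nonempty set of links that all have exactly the same coordinates $J\ne\emptyset$ in one resource, its **center**. The other touched resources are its **leaves**. A **star system** is a union of stars that touch pairwise disjoint sets of resources.

### 3.3. Fragments

To combine partial solutions, we need to know when one can replace another.

A **fragment** is a finite multigraph with a multiset of links on its vertices, in which some vertices carry distinct names. It is feasible if (F1) and (F2) hold with its own graph in place of $G$. The sum $P\oplus Q$ is the disjoint union with equally named vertices identified. The operation $\mathrm{hide}_I$ erases the names in $I$.

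We write $P\preceq Q$ if, for every fragment $Q'$, feasibility of $Q\oplus Q'$ implies feasibility of $P\oplus Q'$. We write $P\equiv Q$ if both directions hold. By Proposition 7, every feasible fragment with names in $Z$ is equivalent to one with names in $Z$ and size $O(|Z|+1)$. The fragments within this size bound are the **patterns** on $Z$.

Let $F$ be a set of links of $\tau$, and let $\Pi'\subseteq\Pi$ contain the ports of the resources it touches. The fragment $[F,\Pi']$ consists of:

- the links of $F$;
- the touched resources, and the bridge resources with port in $\Pi'$;
- all edges of $G$ with an end in one of these resources.

Its vertices in $W$ are named by themselves, and the others are unnamed. Set
$$\langle F,\Pi'\rangle=G[W]\oplus[F,\Pi'],\qquad \langle F\rangle=\langle F,\Pi\rangle,$$
where all vertices of $G[W]$ are named.

### 3.4. The auction

Subtasks compete for pendant resources, and we settle the competition by prices. A price function $p\ge0$ is defined on resources and vanishes on bridges. Let $p(F)$ be the total price of the resources touched by $F$, and let $\mathrm{val}_p(F)=w(F)-p(F)$ be the **value** of $F$. The recursive procedure $\mathrm{Solve}(\tau,p)$ of Section 4 returns a list of sets of links of $\tau$.

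A **slot** consists of a center port $\Gamma\in\Pi$, a set of leaf ports $\Lambda\subseteq\Pi$, a pattern $P$ on $W$, and one of two modes.

- A **single** slot has one player, who may use any resource with port $\Gamma$ as its center.
- A **repeated** slot has one player for each resource with port $\Gamma$, who must use that resource as its center.

A **profile** is a list of at most $d^{O(1)}$ slots, with the bound supplied by Proposition 9. No port of a bridge may occur in two slots or in a repeated slot. There are $2^{d^{O(1)}}$ profiles.

**Algorithm 1.** *(Auction)*
**Input:** A task $\tau$, prices $p$ and a profile.
**Output:** A set $F$ of links of $\tau$.

Start with $F=\emptyset$ and surcharges $r=0$. For each player $j$ in turn, with slot $(\Gamma,\Lambda,P)$:

1. Put $\pi=2p+r$.
2. For each center $B$ available to $j$ and each admissible $J$, call Solve on $\tau[B,J,\Lambda]$. Use price zero on the children of $B$ and $\pi$ on the other resources.
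3. Among $\emptyset$ and the returned sets $F'$ with $\langle F',\Lambda\cup\{\Gamma\}\rangle\preceq G[W]\oplus P$, choose $F_j$ maximizing $\mathrm{val}_\pi$ in $\tau$.
4. Delete from $F$ every link that touches a resource touched by $F_j$. Then add $F_j$ to $F$.
5. For each pendant resource $A$, increase $r(A)$ by twice the weight of the links of $F_j$ touching $A$.

## 4. Growing algorithms

Both algorithms generate candidate sets, always including $\emptyset$, and then **prune** them. Pruning keeps a candidate of largest value in each equivalence class of feasible fragments $\langle F\rangle$.

The root task is $(V,\dots,V;\Pi)$, with all ports of children of $V$ and zero prices. Every link belongs to it. We take the heaviest set $F$ returned for the root task and complete $G+F$ to an M$k$DG.

### 4.1. General extension

**Algorithm 2.** *(Solve, for Problem 3)*

1. Take as candidates all sets of links of $\tau$ that touch no resource.
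2. Add the output of the auction for every profile.
3. Prune and return the list.

### 4.2. The polynomial growing step

Algorithm 2 tries all profiles at every level, which is too slow when $d$ grows with $n$. For Problem 2 we avoid this in two ways. Calls with zero prices are stored and reused. Long chains of calls with nonzero prices switch to a cheaper search.

**Shapes.** The cores partition $V$; number the vertices within each core. The **shape** of a link records, for each $i$, the number of $e_i$ and the depth of the cell whose core contains it. For each pair $i,j$, it also records the depth of the lowest cell containing both $e_i$ and $e_j$. There are $(d\log n)^{O(1)}$ shapes. We run the algorithm once per shape, ignoring all other links, and keep the best result.

Within a task, the shape determines which coordinates lie in $Y(A_i)$ and which vertices they are. These at most $k$ vertices are the **pins**. The shape also determines which other coordinates share a resource. Thus all links of the task touch the same number of resources, called its **rank**. A task without links has rank 0.

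**Restricted profiles.** A call is **priced** if $p\ne0$. In a priced call, $p$ will be supported on the resources of a single complete port $\Gamma_0$. A profile is

- **leafless** if every $\Lambda$ is empty;
- **narrow** if every $\Lambda$ consists of one complete port;
- **closed** if all slots are single, and the sets $\Lambda$ are pairwise disjoint and contain neither a center port of the profile nor, in a priced call, $\Gamma_0$.

We apply the same terms to star systems, using the center port and the set of leaf ports of each star.

Leafless and closed profiles make only unpriced calls. Narrow profiles will be used only in rank 2. So every priced call is on a subtask $\tau[B,J,\{\Gamma_0\}]$ in which each link touches exactly one resource with port $\Gamma_0$. If this subtask has rank 2, each link also touches exactly one child of $B$.

**Merging.** For a priced call of rank 2, Proposition 12 constructs a binary tree whose leaves are the ports of the children of $B$. Its height is at most a fixed positive integer $T=O(\log d)$. Each node $\nu$ has an associated set $I_\nu\subseteq Y(B)$. Let $\Pi_\nu$ consist of $\Gamma_0$ and the ports below $\nu$, and put
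$$\Phi_\nu(F)=\mathrm{hide}_{I_\nu}\langle F,\Pi_\nu\rangle.$$

**Algorithm 3.** *(Merge$(\nu,p)$)*

1. If $\nu$ is a leaf with port $\ell$, restrict the task to the ports $\{\ell,\Gamma_0\}$. Let $Z$ consist of $\ell\cup\Gamma_0$ and the pins, so $|Z|\le5k$. Run the auction for every narrow profile with patterns on $Z$ and $O(1)$ slots, with the bound supplied by Proposition 9.
2. Otherwise let $\nu_1,\nu_2$ be the children of $\nu$. For a resource $A$ with port $\Gamma_0$, write $w_i(A)$ for the weight of the links of $F_i$ touching $A$. For each $F_1\in\mathrm{Merge}(\nu_1,p)$, put $p'(A)=\max\{p(A),w_1(A)\}$. For each $F_2\in\mathrm{Merge}(\nu_2,p')$, form the candidate that keeps at each $A$:
   - the links of $F_2$, if $w_2(A)>p'(A)$;
   - otherwise the links of $F_1$, if $w_1(A)>p(A)$;
   - otherwise no link.
3. Add $\emptyset$. Return a candidate of largest value in each equivalence class of $\Phi_\nu$.

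Put $K=d^{T+1}$ and $R=\lceil\log(KT)\rceil=O(\log^2d)$. Every unpriced call has **counter** 0. A priced call made from a call with counter $t$ has counter $\min\{t+1,R\}$.

**Algorithm 4.** *(Solve, for Problem 2)*

1. If $p=0$ and the answer is stored, return it.
2. In rank 0 or rank at least 3, take all singletons as candidates.
3. In rank 1, run the auction for all leafless profiles.
4. In rank 2, run it for all closed profiles. If the counter is below $R$, also run it for all narrow profiles. Otherwise add the sets returned by Merge at the root of its tree.
5. Prune, store the list if $p=0$, and return it.

### 4.3. Guarantees and computational complexity

**Theorem 1.** *For fixed $k\ge3$, Algorithm 4 approximates Problem 2 with ratio $(d\log n)^{O(1)}\,n^{O(1/\log d)}$ in time $2^{d^{O(1)}}(nN)^{O(1)}$. In particular, Problem 2 has a deterministic polynomial time algorithm with ratio $n^{O(1/\log\log n)}$.*

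**Theorem 2.** *For fixed $k\ge3$, Algorithm 2 approximates Problem 3 with ratio $n^{O(1/\log d)}$ in time $n^{d^{O(1)}}N^{O(1)}$. This gives ratio $n^\varepsilon$ in polynomial time for every fixed $\varepsilon>0$, and ratio $n^{O(1/\log\log n)}$ in quasi-polynomial time.*

## 5. A matching lower bound

We use the Exponential Time Hypothesis (ETH) in the following form: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in deterministic time $2^{o(m)}$ (Impagliazzo, Paturi and Zane, 2001).

**Theorem 3.** *Fix $k\ge3$. Consider deterministic algorithms that receive an instance of Problem 2 with binary variables and return a DG containing $G$.*

*(i) Unless P = NP, for no constants $s\ge k$ and $\rho\ge 1$ does a polynomial time algorithm always achieve gain at least $\mathrm{OPT}/\rho$ with cliques of size at most $s$.*

*(ii) Under ETH, for every $b\ge1$ there is $c>0$ such that no algorithm running in time $2^{O((\log nN)^b)}$ always achieves gain at least $\mathrm{OPT}/n^{c/\log\log n}$ with cliques of size at most $\max\{k,(\log n)^b\}$.*

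Since larger cliques are allowed, the bound also applies to growing an M$i$DG to order $k$, for all fixed $2\le i<k$. For $k=3$, the tree in the hard instances is itself a maximum likelihood tree.

## 6. Conclusions

Under ETH, the best polynomial time ratio for a growing step of fixed order is $n^{\Theta(1/\log\log n)}$. For several steps at once, the same ratio is optimal in quasi-polynomial time. We leave open whether polynomial time suffices in that case, and whether the running time of a single step can also be made polynomial in $k$.

## Appendix A: Theoretical results

We first justify the definitions of Section 3 and analyze the auction, which gives Theorem 2. We then prove the additional results needed for Theorem 1.

**Proposition 4.** *Some feasible set has weight $\mathrm{OPT}$. If $F$ is feasible, every DG $G^+\supseteq G+F$ has gain at least $w(F)$. Feasibility can be tested in polynomial time.*

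*Proof.* An optimal graph can be reached from $G$ by adding one edge at a time through DGs (Lauritzen, 1996, Lemma 2.21). Each added edge $uv$ completes a set $S\cup\{u,v\}$, where $S$ separated $u$ from $v$ before the addition. It lowers the entropy by $\hat I(X_u;X_v\mid X_S)$ (Pérez et al., 2016, Theorem 4 and Proposition 10). Since $|S|\le k-2$, it defines a link, padded with copies of $u$. These links have total weight $\mathrm{OPT}$ and satisfy (F1). For (F2), take the last link of $F'$.

Now let $F$ be feasible. By (F2), we can order it as $e^1,\dots,e^m$ so that $S_{e^i}$ separates $e^i_1$ from $e^i_2$ in $G_{i-1}$, where $G_i=G+\{e^1,\dots,e^i\}$. Starting from $q_m=p_{G^+}$, we construct distributions $q_i$ with empirical marginals on the complete sets of $G_i$.

Let $S=S_{e^i}$, let $U$ be the component of $e^i_1$ in $G_{i-1}-S$, and let $U'=V\setminus(U\cup S)$. Put
$$q_{i-1}(x)=q_i(x_S)\,q_i(x_U\mid x_S)\,q_i(x_{U'}\mid x_S).$$
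Each complete set of $G_{i-1}$ lies in $U\cup S$ or in $U'\cup S$, so it keeps its marginal. The entropy increases by $I_{q_i}(X_U;X_{U'}\mid X_S)\ge w(e^i)$. The entropy of $q_0$ is at most $H(G)$, so $H(G)\ge H(G^+)+w(F)$.

To test (F2), repeatedly remove a link that has the required separation property in the remaining set. If (F2) holds, all links are removed. Conversely, if all are removed, the first removed link of any $F'$ witnesses (F2). ∎

The next lemma is the usual closure under lowest common ancestors.

**Lemma 5.** *In a graph of tree-width less than $k$, given a vertex set $Z_0$, one can find in polynomial time $Z\supseteq Z_0$ and sets $U_1,\dots,U_m$, with $|Z|,m=O(|Z_0|+1)$, such that:*

- *every complete set lies in some $U_i$;*
- *$|U_i\cap Z|\le2k$ for every $i$;*
- *the sets $U_i\setminus Z$ are pairwise disjoint.*

*In particular, each component left after deleting $Z$ has at most $2k$ neighbors.*

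*Proof.* Take a rooted binary tree decomposition with bags of size at most $k$. Mark the root and one bag for each vertex of $Z_0$, and close the marked set under lowest common ancestors. This marks $O(|Z_0|+1)$ bags. Let $Z$ be their union.

Deleting the marked bags leaves $O(|Z_0|+1)$ subtrees, each adjacent to at most two marked bags. Let the $U_i$ be the marked bags and the unions of the bags of each subtree. The claims follow because each complete set lies in a bag, and the bags containing a given vertex form a subtree. ∎

**Proposition 6.** *The tree of cells described in Section 3.2 can be constructed in polynomial time.*

*Proof.* Let $A$ be a cell with $|\partial A|\le2k$. In a rooted tree decomposition of $G[A]$, repeatedly choose a lowest node whose subtree contains more than $|A|/d$ undiscarded vertices. Select its bag and discard those vertices. Fewer than $d$ bags are selected, and their removal leaves components of size at most $|A|/d$.

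Apply Lemma 5 to $G[A\cup\partial A]$, with $Z_0$ the union of $\partial A$ and the selected bags. Set $Y(A)=Z\cap A$. This gives the required sizes of cores, children and ports.

By induction, a port lies in the cores of the proper ancestors of its cell. If the parent is not $V$, it is connected, so the port meets its core. Hence the port determines the parent.

Finally, suppose that two siblings share a port containing nonadjacent vertices $x,y$. Shortest $x$–$y$ paths through the two siblings form a chordless cycle of length at least four. This is impossible, since $G$ is chordal. ∎

**Proposition 7.** *Fragments have the following properties.*

*(a) The relation $\preceq$ is preserved by sums and by hiding. A subfragment of $Q$ is $\preceq Q$. Parallel edges and isolated vertices do not affect the equivalence class.*

*(b) Let $A$ be a set of unnamed vertices meeting no link. Suppose that the edges of the fragment make $\partial A$ complete and induce a graph of tree-width less than $k$ on $A\cup\partial A$. Then deleting $A$ gives an equivalent fragment.*

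*(c) The fragments with names in a given finite set form finitely many classes. Let $\kappa\ge2$ bound this number for a set of $5k$ names. If $P$ has at most $5k$ names, then $mP\preceq\kappa P$ for all $m$, where $mP$ is the sum of $m$ copies.*

*(d) Every feasible fragment with names in $Z$ is equivalent to one with names in $Z$ and size $O(|Z|+1)$. For fragments with names in $W$, the relation $\preceq$ can be decided by $2^{d^{O(1)}}$ feasibility tests.*

*Proof.* (a) Sums are associative. Up to names, $\mathrm{hide}_I(P)\oplus Q'$ equals $P\oplus\mathrm{hide}_I(Q')$. Conditions (F1) and (F2) survive deletions, and they ignore parallel edges and isolated vertices.

(b) In any sum, $A$ is glued along a complete set, so it does not affect (F1). A path through $A$ can be shortened by an edge of $\partial A$, so it does not affect (F2).

(c) We use the recognizability theorem of Courcelle (1990): a property of finite labeled hypergraphs that is definable in monadic second-order logic, with quantification over sets of vertices and hyperedges, has finitely many replacement classes for each fixed number of distinguished vertices. Condition (F2) is directly definable. Condition (F1) is definable because tree-width less than $k$ has finitely many excluded minors (Robertson and Seymour, 2004).

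Two members of the chain $0P\preceq P\preceq\dots\preceq\kappa P$ are equivalent. Hence $iP\equiv(i+1)P$ for some $i<\kappa$. Adding copies of $P$ shows that the class is constant from $i$ on.

(d) Apply Lemma 5 to the graph with its links completed, starting from the named vertices. Assign each edge and link to one $U_i$ containing it, and temporarily name all vertices of the enlarged set. The fragment becomes a sum of $O(|Z|+1)$ fragments with at most $2k$ names each. By (c), each can be replaced by an equivalent one of bounded size. Then hide the temporary names.

In testing $P\preceq Q$, only feasible $Q'$ matter, and their names outside $W$ can be hidden. So it suffices to let $Q'$ range over the patterns on $W$. ∎

Two consequences will be used. First, by (b), a set $F$ of the root task is feasible exactly when $\langle F\rangle$ is. Second, if $F$ is a set of links of $\sigma=\tau[B,J,\Lambda]$, then
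$$\langle F,\Lambda\cup\{\partial B\}\rangle_\tau\equiv G[W_\tau]\oplus\mathrm{hide}_{Y(B)}\langle F\rangle_\sigma.\tag{1}$$
Indeed, if $B$ is absent on the left, it is pendant and untouched, and (b) allows us to add it. The two sides then differ only by parallel edges and untouched pendant children of $B$.

**Proposition 8.** *Let $O$ be a feasible set of links of $\tau$, each touching a resource. Then $O$ contains a star system of weight at least $(2k)^{-k}w(O)$.*

*Proof.* In $G+O$, contract each resource and delete all other vertices. Order this minor so that each resource has fewer than $k$ earlier neighbors. Independently and uniformly, each resource chooses a label among itself and its earlier neighbors, and also a subset of $\{1,\dots,k\}$.

For a link $e$, let $B$ be the earliest resource it touches. Keep $e$ if all resources it touches choose the label $B$, and $B$ chooses the subset $\{i:e_i\in B\}$. The touched resources are pairwise adjacent in the minor, so this has probability at least $k^{-k}2^{-k}$. The kept links, grouped by label, form a star system. ∎

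A list for $(\tau,p)$ is **$(\alpha,\beta)$-good** if, for every feasible set $O$ of links of $\tau$, it contains a set $F$ with
$$\langle F\rangle\preceq\langle O\rangle,\qquad \mathrm{val}_p(F)\ge\alpha\,w(O)-\beta\,p(O).$$
For a subtask with center $B$, the list is **weakly** good if the first relation is required only after hiding $Y(B)$ on both sides. Pruning preserves both notions.

**Proposition 9.** *Let $O$ be a feasible star system of $\tau$, and let $0<\beta\le1$. For a star $O_g$, let $B_g,J_g,\Lambda_g$ be its center, coordinates and leaf ports. Suppose that for every star, each call on $\tau[B_g,J_g,\Lambda_g]$ satisfies one of the following:*

*(a) its list is weakly $(\alpha/\beta,1)$-good;*

*(b) its list is weakly $(\alpha,\beta)$-good, and $p(B_g)=0$.*

*Then, for some profile with $d^{O(1)}$ slots, the auction returns a set $F$ with*
$$\langle F\rangle\preceq\langle O\rangle,\qquad \mathrm{val}_p(F)\ge\frac{\alpha}{4k+2}\,w(O)-\beta\,p(O).$$
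*The profile is leafless or narrow if $O$ is. It is closed if $O$ is closed and every star has a leaf. If all ports of touched resources and all link vertices in $W$ lie in one set $Z$ of size at most $5k$, it has $O(1)$ slots, with patterns on $Z$.*

*Proof.* **The profile.** Let $P_g=[O_g,\Lambda_g\cup\{\partial B_g\}]$, and let $Z_g$ be its set of names. In $G+O$, the resources of a star form a connected set adjacent to every vertex of $Z_g$. There is no $K_{k,k}$ minor, so at most $k|W|^k$ stars have $|Z_g|>5k$. Give each of them a single slot.

Group the other stars by $Z_g$, $\partial B_g$, $\Lambda_g$ and the class of $P_g$. The ports are subsets of $Z_g$, so each value of $Z_g$ gives $O(1)$ groups. A group with fewer than $\kappa$ stars receives one single slot per star. Every other group receives one repeated slot.

Each slot takes the ports of its stars and a pattern on $Z_g$ equivalent to $P_g$. A bridge is touched by at most one star, so this is a profile. The stated bounds and types follow, since stars with disjoint nonempty sets $\Lambda_g$ lie in different groups. Distinct stars have distinct centers, so each star has its own player.

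**Replacement.** The surviving parts of the sets $F_j$ touch disjoint resources. Therefore $\langle F\rangle$ is the sum of $G[W]$, the bridges whose ports occur in no slot, and one fragment per player.

By step 3 and Proposition 7(a), replacing each player's fragment by the pattern of its slot can only increase this sum in the order $\preceq$. This also holds when $F_j=\emptyset$, since its fragment is then a subfragment of some $P_g$ of that slot. By Proposition 7(c), the copies belonging to a repeated slot sum to a fragment that is $\preceq$ the sum of the $P_g$ in its group. Hence $\langle F\rangle\preceq\langle O\rangle$.

**Value.** Let $r_j$ and $\pi_j=2p+r_j$ be the surcharges and prices seen by player $j$. Every player has $\mathrm{val}_{\pi_j}(F_j)\ge0$. If $j$ is the player of star $g$, then by (1) the set promised for $O_g$ passes the test in step 3. We claim that
$$\mathrm{val}_{\pi_j}(F_j)\ge\alpha w(O_g)-2\beta p(O_g)-r_j(O_g).\tag{2}$$
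In case (a), after paying for the center, the left side is at least $(\alpha/\beta)w(O_g)-\pi_j(O_g)$. It is also nonnegative, so it is at least $\beta$ times this quantity, which gives (2). In case (b), the leaves are charged with coefficient $\beta$ and the center costs only $r_j(B_g)$, which again gives (2).

Let $\Omega=\sum_jw(F_j)$. Surcharges only increase, and their final total is at most $2k\Omega$. The stars touch disjoint resources, so summing (2) gives
$$\Omega\ge\alpha w(O)-2\beta p(O)-2k\Omega.$$
Player $j$ deletes weight at most $r_j(F_j)/2$, and $\pi_j(F_j)\le w(F_j)$. Thus
$$\mathrm{val}_p(F)\ge\Omega-\sum_j\Big(\tfrac12r_j(F_j)+p(F_j)\Big)\ge\Omega/2.$$
The last two inequalities prove the claim. ∎

**Counting calls.** A chain of nested subtasks has length at most $k\log_dn$. Its sequence of pairs $(B,J)$ is determined by its last tuple of cells and the sets $J$. Hence only $n^{O(1)}$ such sequences start from a given task. Apart from its recursive calls, each call of Solve performs $2^{d^{O(1)}}n^{O(1)}$ operations.

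All comparisons can be made exactly in polynomial time. Each $Nw(e)$ is the logarithm of a rational number with $N^{O(1)}$ bits. Prices are doubled at most once per level, so all prices and values are integer combinations of weights with coefficients bounded by $n^{O(1)}$.

In the proofs of both theorems, $\varepsilon=C/\log d$ for a sufficiently large constant $C$. Passing to a subtask multiplies $\mu^{-\varepsilon}$ by at least $2^C$.

*Proof of Theorem 2.* We show by induction on $\mu(\tau)$ that the list is $(\mu(\tau)^{-\varepsilon},1)$-good. Let $O$ be feasible. If $\tau$ has no resource, then $O$ is a candidate.

Otherwise $\mu(\tau)\ge d$, so $\mu(\tau)^{-\varepsilon}\le1/2$. If the links of $O$ touching no resource carry half its weight, they form a suitable candidate. If not, apply Proposition 8 to the remaining links, and then Proposition 9 with $\beta=1$. This gives a candidate with $\langle F\rangle\preceq\langle O\rangle$ and value at least
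$$\frac{2^C\mu(\tau)^{-\varepsilon}}{2(2k)^k(4k+2)}\,w(O)-p(O),$$
which suffices for large $C$.

At the root, $\mu=n^k$ and $p=0$, so Proposition 4 gives ratio $n^{kC/\log d}$. Each call uses a given pair $(B,J)$ at most $2^{d^{O(1)}}$ times, so there are $n^{d^{O(1)}}$ calls. For the last statement, take $d$ to be a large constant or $d=\lceil\log n\rceil$. ∎

From now on, $G$ is an M$(k-1)$DG and a shape is fixed. The next result is the only one that uses the maximality of $G$.

**Proposition 10.** *In a task of rank 0 or rank at least 3, every feasible set has at most $\Delta=d^{O(1)}$ links.*

*Proof.* A task of rank 0 has at most one link. Otherwise, let $e$ belong to a feasible set. By (F2), $S_e$ separates $e_1$ from $e_2$ in $G$. Since $|S_e|\le k-2$, it is a minimal separator of these vertices. It is therefore complete and meets at most one resource. So $e_1$ and $e_2$ lie in distinct resources $B_1$ and $B_2$, and $S_e$ meets a third resource $B$.

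By minimality, some $e_1$–$e_2$ path in $G$ avoids $S_e\setminus B$. If $B$ were pendant, this path could be shortened to avoid $B$, and hence all of $S_e$. Thus $B$ is a bridge. The path contains vertices $z_1\in\partial B_1$ and $z_2\in\partial B_2$. They lie in $W$, hence outside $B$, and so outside $S_e$. Assign the triple $(B,z_1,z_2)$ to $e$.

Suppose that two links $e,f$ receive the same triple. By (F2), we may assume that $S_f$ separates $f_1$ from $f_2$ in $G+\{e\}$. But $S_f$ avoids $z_1$, $z_2$ and every resource other than $B$. It therefore misses a walk that visits $f_1,z_1,e_1,e_2,z_2,f_2$ in this order, a contradiction. There are at most $|\Pi||W|^2$ triples. ∎

**Proposition 11.** *In rank 2, every feasible star system $O$ contains a narrow or closed star system of weight $\Omega(w(O))$.*

*Proof.* In $G+O$, contract the resources of each star $g$ to one vertex, and delete all other vertices outside $W$. Order this minor so that every vertex has fewer than $k$ earlier neighbors.

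Each link of $g$ touches exactly one leaf, and the vertex $g$ is adjacent to all of its port $\ell$. Call the link *early* if $\ell$ is complete and at least one of the following holds:

- $\ell$ is the center port of $g$;
- $\ell=\Gamma_0$;
- every vertex of $\ell$ precedes $g$.

The early links of one star use at most $2^{k-1}+2$ leaf ports. If early links carry half the weight, keep the heaviest of these ports in each star. The result is narrow.

Otherwise consider the remaining links. Their leaf port differs from $\Gamma_0$. It also differs from their center port, since a port shared by two cells is complete. Each port $\ell$ is the leaf port of such links in fewer than $k$ stars. Indeed, an incomplete port belongs to one cell, and for a complete port each such star is an earlier neighbor of the last vertex of $\ell$.

For each leaf port, keep only the star in which it carries the most weight. Then color the ports red or blue at random, and keep the links with red center port and blue leaf port. The result is closed, and its expected weight is at least $w(O)/(8k)$. ∎

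**Proposition 12.** *For a priced call of rank 2 with center $B$, one can construct a binary tree of height $O(\log d)$ whose leaves are the ports of the children of $B$, together with sets $I_\nu\subseteq Y(B)$ that grow towards the root, such that:*

*(a) $I_\nu$ contains no pin and meets no port of the task except those below $\nu$;*

*(b) the fragments $\Phi_\nu(F)$ fall into $O(1)$ classes.*

*Proof.* Consider $G[Y(B)\cup\partial B]$ with the port of every child of $B$ made complete. This graph has $O(d)$ vertices and a tree decomposition with bags of size at most $2k^2$. To obtain one, contract the children in $G[B\cup\partial B]$, decompose this minor, and replace each contracted vertex by its port.

Bodlaender and Hagerup (1998) convert a width $t$ decomposition of an $m$-vertex graph into a rooted binary one of width at most $3t+2$ and height $O(\log m)$. Apply this result, and attach a leaf bag for each port. Each bag contains $O(1)$ ports, so the tree can be kept binary and of height $O(\log d)$.

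Let $I_\nu$ consist of the vertices of $Y(B)$ that are not pins and occur only in the subtree of $\nu$. Since $\Gamma_0$ avoids $B$, this gives (a).

A vertex outside $I_\nu$ that lies in a port below $\nu$, or is adjacent to $I_\nu$ in $G[W]$, is a pin or lies in $\partial B$ or in the bag of $\nu$. Thus $\Phi_\nu(F)$ is the sum of $G[W\setminus I_\nu]$ and a fragment whose names are among these $O(1)$ vertices and $\Gamma_0$. Proposition 7(c) gives (b). Finally, delete subtrees without port leaves and suppress nodes with one child. ∎

**Proposition 13.** *In a priced call of rank 2, let $O$ be a narrow star system that satisfies the hypotheses of Proposition 9 with $\beta=1/T$, for all prices supported on the resources with port $\Gamma_0$. Then Merge returns a set $F$ with*
$$\mathrm{hide}_{Y(B)}\langle F\rangle\preceq\mathrm{hide}_{Y(B)}\langle O\rangle,\qquad \mathrm{val}_p(F)\ge\frac{\alpha}{8k+4}\,w(O)-\beta\,p(O).$$

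*Proof.* Let $O_\nu$ consist of the links of $O$ that touch a child of $B$ with port below $\nu$. Since $O$ is narrow, each star lies in $O_\nu$ for a single leaf $\nu$. Put $\alpha'=\alpha/(4k+2)$. We show that if $\nu$ has height at most $h$, then $\mathrm{Merge}(\nu,p)$ contains a set $F$ with
$$\Phi_\nu(F)\preceq\Phi_\nu(O_\nu),\qquad \mathrm{val}_p(F)\ge\frac{\alpha'w(O_\nu)-\beta p(O_\nu)}{1+h\beta}.$$
If the numerator is negative, the candidate $\emptyset$ suffices. Otherwise, for a leaf, the claim follows from Proposition 9.

Let $\nu$ be an inner node of height at most $h+1$. Choose $F_1$, and then $F_2$, by induction, and let $F$ be the resulting candidate. Put
$$x=\sum_A\big(p'(A)-p(A)\big),\qquad y=\sum_A\max\{0,\,w_2(A)-p'(A)\}.$$
Each link touches exactly one resource with port $\Gamma_0$. Hence $\mathrm{val}_p(F)=x+y$, $x\ge\mathrm{val}_p(F_1)$ and $y\ge\mathrm{val}_{p'}(F_2)$. Also $p'(O_{\nu_2})\le p(O_{\nu_2})+x$, and $O_{\nu_1}$ and $O_{\nu_2}$ touch disjoint resources. Therefore
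$$(1+h\beta)(x+y)\ge\alpha'w(O_\nu)-\beta p(O_\nu)-\beta x.$$
Since $x\le x+y$, this gives the required value.

The retained parts of $F_1$ and $F_2$ touch disjoint resources, so
$$\langle F,\Pi_\nu\rangle\preceq G[W]\oplus[F_1,\Pi_{\nu_1}]\oplus[F_2,\Pi_{\nu_2}].$$
By Proposition 12(a), the last summand has no name in $I_{\nu_1}$. After hiding $I_\nu$, the induction hypothesis therefore allows us to replace $F_1$ by $O_{\nu_1}$. In the same way we then replace $F_2$ by $O_{\nu_2}$. This proves $\Phi_\nu(F)\preceq\Phi_\nu(O_\nu)$.

At the root, take $h=T$ and hide the rest of $Y(B)$. ∎

*Proof of Theorem 1.* Put $a=\mu(\tau)^{-\varepsilon}/\Delta$. We prove the following by induction on $\mu(\tau)$:

- a call with counter $t<R$ returns a $(2^{-t}a,1)$-good list;
- a call with counter $R$ returns a weakly $(2^{-R}a,1/T)$-good list.

For an unpriced call, the second parameter is irrelevant. Recall that $2^{-R}\le1/(KT)$. Let $O$ be a nonempty feasible set. Below, $\theta>0$ is a small constant depending only on $k$, and $C$ is chosen large in terms of $\theta$.

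*Rank 0 or at least 3.* By Proposition 10, the heaviest link of $O$ has value at least $w(O)/\Delta-p(O)$. The better of this singleton and $\emptyset$ also has value at least $1/T$ times that quantity. This proves both claims.

*Rank 1 or 2, counter $t<R$.* Propositions 8 and 11 give a leafless, closed or narrow star system in $O$ of weight at least $\theta w(O)$. All recursive calls are weakly $(2^{C-t-1}a,1)$-good. Proposition 9 with $\beta=1$ gives the claim.

*Rank 1 or 2, counter $R$.* First suppose that $O$ contains a leafless star system (in rank 1) or a closed one (in rank 2) of weight at least $\theta w(O)/K$. Its profile makes only unpriced calls, which are $(2^Ca,1)$-good. Proposition 9(a), with $\beta=1/T$, gives a candidate of value at least
$$\frac{\theta\,2^Ca}{(4k+2)KT}\,w(O)-\frac{p(O)}{T},$$
which suffices. By Proposition 8, this covers rank 1.

In rank 2, call a resource with port $\Gamma_0$ *tiny* if its size is at most $1/K$ times that of its parent. These resources all have the same parent, so fewer than $K$ of them are not tiny. Suppose that links touching the non-tiny ones carry half of $w(O)$. Then one of them is the center of a star of weight at least $w(O)/(2^{k+1}K)$. Its leaves are children of $B$, so this star is a closed system, and the previous paragraph applies.

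Otherwise, apply Propositions 8 and 11 to the links that touch tiny resources. If the resulting system is closed, we are again done. If it is narrow, put $\alpha=2^{C-R}a$. Each center is of one of two kinds.

- A child of $B$ has price zero, and its calls are weakly $(\alpha,1/T)$-good. This is hypothesis (b) of Proposition 9.
- A tiny center divides $\mu$ by at least $K$, and $K^\varepsilon=2^{C(T+1)}\ge2^CT$. Its calls are therefore weakly $(\alpha T,1)$-good. This is hypothesis (a).

Proposition 13 completes the induction.

*Ratio.* Some shape carries a fraction $(d\log n)^{-O(1)}$ of the weight of an optimal feasible set. The root call has counter 0, zero prices and $a=n^{-kC/\log d}/\Delta$. Proposition 4 gives the stated ratio.

*Time.* There are $2^{d^{O(1)}}n^{O(1)}$ tasks, and each is solved with zero prices at most once per shape. Fix one such call, and count the calls reached from it through priced calls only.

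In the first $R$ levels, a call uses a given pair $(B,J)$ at most $2^{d^{O(1)}}$ times. At later levels, priced calls arise only in Merge. By Proposition 12(b), Merge visits its leaves $2^{O(T)}=d^{O(1)}$ times in total, and each visit uses a given pair $O(1)$ times. The count is therefore at most
$$n^{O(1)}\cdot\big(2^{d^{O(1)}}\big)^R\cdot\big(d^{O(1)}\big)^{k\log_dn}=2^{d^{O(1)}}n^{O(1)}.$$

Finally, take $d=2+\lfloor(\log n)^\eta\rfloor$ for a sufficiently small constant $\eta>0$. The time is then polynomial, and the ratio is $n^{O(1/\log\log n)}$. ∎

## Appendix B: Hard domains

A **paired tree** consists of two rooted trees, an edge joining their roots, and a bijection between their leaves. The pairs of the bijection are not edges. Let $\omega_s$ be the largest number of pairs that can be added as edges while keeping the tree-width below $s$. We first construct a gap that survives a larger width, and then amplify it.

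**Proposition 14.** *There is a constant $\lambda\in(0,1)$ with the following property. From a 3-CNF formula with $m$ clauses and an integer $s\ge3$, one can compute in time $(ms)^{O(1)}$ a paired tree and a number $g\ge1$ such that $\omega_3\ge g$ if the formula is satisfiable, and $\omega_s\le\lambda g$ otherwise.*

*Proof.* We use the gap hardness of maximum cut (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). For a constant $\delta>0$, it gives a simple graph without isolated vertices and a threshold $t$. The maximum cut is at least $t$ for a satisfiable formula, and at most $(1-\delta)t$ otherwise. We may assume that $t$ lies between half the number of edges and the number of edges, since otherwise the answer is immediate.

Put $q=\lceil40s/\delta\rceil$. Replace each vertex by $q$ copies and each edge by $K_{q,q}$, and multiply $t$ by $q^2$. The maximum cut is also multiplied by $q^2$; for the upper bound, choose one random copy of each vertex. The new graph $(U,E)$ has $|U|\le2|E|/q$.

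Let $x=(x_0,x_1)$ range over $\{1,\dots,q\}^2$, and let $i\in\{0,1\}$.

- The first root has children $(i,y)$ for $1\le y\le q$. The vertex $(i,y)$ has children $(x,i,f)$ with $x_i=y$ and $f\in E$. The vertex $(x,i,f)$ has two leaves $(x,i,f,v)$, one for each $v\in f$.
- The second root has children $(x,v)$ for $v\in U$. The vertex $(x,v)$ has the leaves $(x,i,f,v)$ with $v\in f$.

Pair the leaves with equal labels, and put $g=q^2(|E|+t)$.

*Satisfiable case.* Let $\chi:U\to\{0,1\}$ cut at least $t$ edges. For each $(x,i,f)$ such that $f$ has an end $v$ of color $i$, choose one such pair $(x,i,f,v)$. This gives at least $g$ pairs. Starting from the edge between the roots, attach:

1. each $(i,y)$ to both roots;
2. each $(x,v)$ to the second root and to $(\chi(v),x_{\chi(v)})$;
3. for each chosen pair, the vertex $(x,i,f)$ to $(i,x_i)$ and $(x,v)$;
4. the first leaf of that pair to $(x,i,f)$ and $(x,v)$, and the second leaf to the first leaf and $(x,v)$;
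5. all remaining vertices to their parents.

Each new vertex is attached to an edge or to a vertex, so the tree-width is at most two.

*Unsatisfiable case.* Consider a set of pairs that gives tree-width below $s$. Every simple minor on $z$ vertices has at most $sz$ edges.

Call $x$ *mixed* if some $(x,v)$ has chosen pairs with both values of $i$. Contract the subtree of each $(i,y)$ to a vertex. The mixed values $x$ give internally disjoint paths between distinct pairs $(0,x_0),(1,x_1)$. Hence at most $2qs$ values are mixed, and each contributes at most $4|E|$ pairs.

An unmixed $x$ defines a coloring of $U$, in which $v$ receives the value $i$ used at $(x,v)$, if there is one. At most $|E|+(1-\delta)t$ vertices $(x,i,f)$ then have a chosen leaf. Those with two chosen leaves give internally disjoint paths between distinct pairs $(x,v),(x,v')$, so there are at most $s|U|$ of them. In total,
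$$\omega_s\le q^2\Big(|E|+(1-\delta)t+\frac{10s|E|}{q}\Big)\le g-\frac{\delta q^2|E|}{4}\le\Big(1-\frac\delta8\Big)g.\qquad∎$$

Let $\mathcal T_1$ be this paired tree. To obtain $\mathcal T_{h+1}$, take $\mathcal T_1$ and, for each of its pairs, a copy of $\mathcal T_h$ without the edge between its roots. Identify the roots of the copy with the two leaves of the pair. The pairs of $\mathcal T_{h+1}$ are those of the copies. The tree $\mathcal T_h$ has between $2^h$ and $(ms)^{O(h)}$ vertices.

**Proposition 15.** *In the satisfiable case, $\omega_3(\mathcal T_h)\ge g^h$. Otherwise, $\omega_s(\mathcal T_h)\le(\lambda g)^h$.*

*Proof.* We use induction on $h$. For the first bound, take a solution for $\mathcal T_1$ and glue a solution for $\mathcal T_h$ along each chosen pair. The unused copies add only pendant trees, so the tree-width stays at most two.

For the second bound, take a solution for $\mathcal T_{h+1}$. Contracting the two halves of every copy shows that at most $\omega_s(\mathcal T_1)$ copies contain a chosen pair. For any one copy, contract the path of $\mathcal T_1$ between its roots to an edge. This shows that the copy contains at most $\omega_s(\mathcal T_h)$ chosen pairs. ∎

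*Proof of Theorem 3.* Let $s\ge k$. For each pair $\{u,v\}$ of $\mathcal T_h$, attach a new leaf $z$ to $v$, and call $\{u,v,z\}$ a *triple*. Add $k-3$ vertices adjacent to all others. The resulting graph $G$ is an M$(k-1)$DG; let $n$ be its number of vertices.

Let the variables other than the new leaves be $2s$-wise independent uniform bits, and put $X_z=X_u+X_v\bmod2$ for each triple. This is the empirical distribution of a data set with $N\le(2n)^{2s}$ samples. To construct it, take a binary field whose size is between $n$ and $2n$. Evaluate each polynomial of degree below $2s$ at distinct points, and keep one bit of each value.

The triples are disjoint. So the entropy of any set of at most $s$ variables equals its size minus the number of triples it contains. Summing conditional entropies along a perfect ordering, every DG $G^+$ with cliques of size at most $s$ satisfies
$$H(G^+)=n-\#\{\text{triples that are complete in }G^+\}.$$
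No triple is complete in $G$, so the gain of $G^+$ is its number of complete triples. Also, all pairs of variables are independent, so every spanning tree has maximum likelihood among trees.

In the unsatisfiable case, every such $G^+\supseteq G$ has gain at most $(\lambda g)^h$. In the satisfiable case, completing the triples of the chosen pairs keeps the tree-width at most two, or at most $k-1$ with the added vertices. Hence $\mathrm{OPT}\ge g^h$. Any algorithm with cliques of size at most $s$ and ratio below $\lambda^{-h}$ therefore decides satisfiability.

For (i), choose a constant $h$ with $\lambda^{-h}>\rho$. The reduction is then polynomial.

For (ii), take $s=\lceil m^{1/(4b)}\rceil$ and $h=\lceil m^{1/(8b^2)}\rceil$. Then $h\le\log n=O(h\log m)$, so $\max\{k,(\log n)^b\}\le s$ for large $m$. Moreover,
$$(\log nN)^b=O\big((sh\log m)^b\big)=o(m),$$
so the reduction and the algorithm together take time $2^{o(m)}$. Since $\log\log n\ge(\log m)/(8b^2)$, we have $\log n/\log\log n=O(b^2h)$. For a sufficiently small $c>0$, this gives $n^{c/\log\log n}<\lambda^{-h}$, which contradicts ETH. ∎
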